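# On-Policy Model Error Stops Compounding: A Sharp Dimension Law for the Return Gap of Lipschitz Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large the return gap of a fixed policy can be when the learned model is merely Lipschitz and its one-step error is small only on average under the true invariant measure. Known Wasserstein bounds that are linear in this error need a stable or smooth model, and otherwise grow exponentially with the horizon. We prove that the growth saturates. Suppose the true closed loop contracts at rate $\rho$, its invariant measure is uniform on a $d$-dimensional convex body, and the error is $L$-Lipschitz with $L\ge1-\rho$. Then, at every discount factor, the normalized return gap is at most
$$\frac{(d+1)^{d+1}}{d^d}\,\frac{L^d}{(1-\rho)^{d+1}}$$
times the on-policy error, and this constant is attained.

We then give necessary and sufficient conditions. A data distribution supports a horizon-free linear bound for all the stable systems it covers exactly when it is doubling. For a doubling invariant measure, such a bound holds exactly when the true value functions are uniformly Lipschitz. For deterministic loops with a $d$-dimensional invariant measure, the best possible exponent of the error is $1/(d^2+d+1)$. Finally, finite Fisher information alone rules out exponential compounding in contracting loops.

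## 1 Introduction

A world model is trained on the states that the true system visits, and is then run on the states that it visits itself. A small error moves the rollout to a place where the error may be larger, which moves it further still. The usual estimate lets this continue indefinitely, so a model that is not itself stable receives an exponentially bad guarantee. This paper shows that when the data fill out the state space, the process has to stop, and computes where it stops.

Our starting point is *On-Policy Model Error Suffices* [OPM], which bounds the return gap by the error $\bar\epsilon_\mu$ averaged under the true invariant measure $\mu$. For a loop contracting at rate $\rho$ and an $L$-Lipschitz error, its long-run amplification factor is $1/(1-\rho-L)$. Its deterministic theorem instead carries a Jacobian term that need not vanish with $\bar\epsilon_\mu$.

The condition $L<1-\rho$ is an off-policy requirement. At $\rho=0.99$ it asks for an error slope below $0.01$ everywhere, which a small training loss does not give for a ReLU network. Beyond that threshold, the standard options are to pay $(\rho+L)^H$ at horizon $H$, or to bound the supremum error by a multiple of $\bar\epsilon_\mu^{1/(d+1)}$.

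**Main focus.** We prove a bound that is linear in $\bar\epsilon_\mu$, free of the horizon, and valid for every $L$, with the exact constant (Theorem 1). We also find the recursion by which the error saturates (Theorem 2).

The mechanism is geometric. Holding a rollout at distance $h$ from the truth takes errors of size $(1-\rho)h$. Each such error persists on a ball of radius about $(1-\rho)h/L$. These balls occupy a fraction $((1-\rho)/L)^d$ of the volume at scale $h$, whatever $h$ is, so the on-policy loss sees them.

**Extensions and examples.** Theorems 3 and 4 characterize the data distributions and the dynamics for which on-policy error suffices. Theorem 5 finds the optimal rate for deterministic loops, and Theorem 6 treats densities with tails or zeros. Corollaries cover low-dimensional attractors, large local systems and policy optimization.

## 2 Related work

**Lipschitz model-based RL.** The exponential estimate appears in Venkatraman et al. (2015) and Asadi et al. (2018). Gelada et al. (2019) and Dann et al. (2026) use Wasserstein errors averaged under the true system, but assume Lipschitz regularity of the *model's* value function. Perturbation theory for contracting chains (Rudolf & Schweizer, 2018) uses a weighted supremum of the error. Here both the stability assumption and the averaging measure belong to the true system.

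**Imitation learning.** A cloned policy on the true plant is one kind of approximate closed loop. Simchowitz et al. (2025) show that its error can compound exponentially even in stable systems. They, and Zhang et al. (2025), avoid this with well-spread or noise-injected data, using second-order smoothness to control Jacobian errors. That step is unavailable for Lipschitz models, whose Jacobian error need not be small anywhere.

**Statistical stability.** Galatolo & Sorrentino (2022) give Hölder upper and lower bounds for uniformly small perturbations of circle rotations. Theorem 5 concerns averaged errors, and its lower bound applies to every Lipschitz map with a regular invariant measure.

**Borrowed tools.** Lemma 1 is a form of the simulation lemma (Kearns & Singh, 2002). Lemma 2 is weak duality for Wasserstein robust optimization (Blanchet & Murthy, 2019). Lemma 3(a) adapts Kneser's (1951) argument for parallel sets, and Lemma 3(b) is a Vitali covering argument. Steinerberger (2021) proves related refinements of Kantorovich–Rubinstein duality. Theorem 5 uses recurrence in the spirit of Boshernitzan (1993) and Rüssmann's (1975) small-divisor sum. Theorem 6 uses maximal functions in the manner of Crippa & De Lellis (2008).

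## 3 Problem setup

Let $\mathcal X$ be a compact metric space with at least two points. We write $|x-y|$ for its distance, $B(z,R)$ for open balls, and $\nu(f)=\int f\,d\nu$.

A fixed policy turns the true dynamics and the model into Markov kernels $P$ and $\hat P$; deterministic maps are included. A kernel is *$\rho$-Lipschitz* if $W_1(P(x),P(y))\le\rho|x-y|$, and *contracting* if $\rho<1$. Throughout, $P$ is Lipschitz with some constant and $\mu$ is an invariant probability measure of $P$.

From an initial law $\nu_0$, the discounted occupancy measures are
$$\nu_\gamma=(1-\gamma)\sum_{t\ge0}\gamma^t\nu_0P^t,\qquad \hat\nu_\gamma=(1-\gamma)\sum_{t\ge0}\gamma^t\nu_0\hat P^t .$$
The return of a reward $r$ is $J(P)=\nu_\gamma(r)/(1-\gamma)$. By duality, the worst normalized return gap is
$$G_\gamma:=(1-\gamma)\sup_{\mathrm{Lip}(r)\le1}|J(P)-J(\hat P)|=W_1(\nu_\gamma,\hat\nu_\gamma).$$
Put $G:=\sup_{0<\gamma<1}G_\gamma$. Unless stated otherwise $\nu_0=\mu$, so $\nu_\gamma=\mu$.

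### 3.1 Assumptions

**Assumption 1** (Lipschitz error). There is an $L$-Lipschitz *error function* $\psi$ with $W_1(P(x),\hat P(x))\le\psi(x)$ for all $x$.

This is our only assumption on the model. Every Lipschitz model satisfies it, with $\psi$ the error itself and $L=\mathrm{Lip}(P)+\mathrm{Lip}(\hat P)$. The on-policy error is $\bar\epsilon_\mu:=\mu(\psi)$.

**Assumption 2** (Stable true values). There is $\Lambda<\infty$ such that $V=\sum_t\gamma^tP^tr$ satisfies $\gamma\,\mathrm{Lip}(V)\le\Lambda$ for all $\gamma\in(0,1)$ and all 1-Lipschitz $r$.

Contraction gives $\Lambda=1/(1-\rho)$. More generally, one may take $\Lambda=\sum_{t\ge0}\mathrm{Lip}(P^t)$. By Doeblin's argument, this sum is finite for any Lipschitz map of a torus, chaotic or not, followed by additive noise with a positive Lipschitz density.

### 3.2 The invariant measure

The exact constant uses the measure contraction property (Ohta, 2007).

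**Assumption 3** (Dimension at most $d$). $\mathcal X$ is a convex subset of a normed space, and
$$\mu\big((1-s)z+sA\big)\ge s^d\mu(A)$$
for all $z\in\mathcal X$, $s\in(0,1)$ and Borel $A\subseteq\mathcal X$.

This holds for the uniform measure on a convex body in $\mathbb R^d$. It also holds with $d=n+k$ for a density $f^k$ on a convex body in $\mathbb R^n$, where $f\ge0$ is concave.

For an arbitrary probability measure $m$ we use the *dilation profile*
$$D_m(\lambda):=\sup_{z\in\mathcal X,\ R>0}\frac{m(B(z,\lambda R))}{m(B(z,R))},$$
omitting ratios $0/0$. The measure is *doubling* if $D_m(2)<\infty$. In that case $D_m$ grows at most polynomially and $m$ has full support. Doubling measures may be singular or fractal.

## 4 Main results

### 4.1 The sharp return-gap bound

Define
$$\kappa_d(u)=\begin{cases}\dfrac1{1-u},&u\le\dfrac d{d+1},\\[2mm]\dfrac{(d+1)^{d+1}}{d^d}\,u^d,&u\ge\dfrac d{d+1},\end{cases}
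\qquad
\varphi_d(y)=\begin{cases}1+y,&y\le d,\\[1mm](d+1)\,(y/d)^{d/(d+1)},&y\ge d.\end{cases}$$

**Theorem 1** (Sharp return-gap bound). *Under Assumptions 1–3,*
$$G\le\Lambda\,\kappa_d(L\Lambda)\,\bar\epsilon_\mu\qquad\text{and}\qquad G\le\Lambda\,\kappa_{d/2}(L\Lambda)\sqrt{\mu(\psi^2)}.\tag{1}$$
*For every integer $d\ge1$, every $L>0$ and every $\Lambda\ge1$, the first bound is attained by a contracting system and Lipschitz models with arbitrarily small $\bar\epsilon_\mu$.*

With $\Lambda=1/(1-\rho)$, the factor $1/(1-\rho-L)$ of [OPM] is therefore optimal up to $L=\frac d{d+1}(1-\rho)$. From there on, its pole is replaced by growth of degree $d$.

For example, take $d=2$, $\rho=0.9$ and $L=1$. The classical factor at horizon $100$ exceeds $10^{27}$. The second bound in (1) is $400$ times the root-mean-square error, at every horizon.

**Theorem 2** (Compounding law). *Let $P_0,P_1,\dots$ be $\rho$-Lipschitz kernels, for any $\rho\ge0$, and let the models $\hat P_t$ have $L$-Lipschitz error functions $\psi_t$. Let $\mu_t$ and $\hat\mu_t$ be the two state laws, with $\mu_0=\hat\mu_0$. If each $\mu_t$ satisfies Assumption 3 and $\mu_t(\psi_t)\le\epsilon$, then $W_1(\mu_t,\hat\mu_t)\le a_t\epsilon$, where*
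$$a_0=0,\qquad a_{t+1}=\rho a_t+\varphi_d(La_t).\tag{2}$$
*For $\rho\le1$ this gives $a_t\le e^d\,t\,(1+Lt/d)^d$. For $\rho=0$ and integer $d$, no $a_t$ can be lowered, even for arbitrarily small $\epsilon$.*

The classical recursion is (2) with $1+y$ in place of $\varphi_d(y)$, so the two agree until $La_t$ reaches $d$. When $\rho=0$ and $L\ge d$, the exact worst case is
$$a_t=\kappa_d(L)^{\,1-(d/(d+1))^{t-1}}\qquad(t\ge1).$$
The error compounds exponentially for about $d$ steps and then levels off.

### 4.2 The three technical ingredients

**Lemma 1** (Simulation). *Under Assumptions 1 and 2, $G_\gamma\le\Lambda\,\hat\nu_\gamma(\psi)$ for every initial law.*

This measures the error under the model's occupancy, which may be singular with respect to $\mu$. To change the measure, we flatten the error. For $\eta>0$, its *$\eta$-envelope* is
$$\psi^\eta(x):=\sup_{y\in\mathcal X}\big[\psi(y)-\eta|x-y|\big].$$

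**Lemma 2** (Measure transfer). *For all probability measures $\nu$ and $\nu'$,*
$$\nu'(\psi)\le\nu(\psi^\eta)+\eta\,W_1(\nu,\nu').$$

Indeed, $\psi^\eta\ge\psi$ and $\psi^\eta$ is $\eta$-Lipschitz. The slope $\eta$ is ours to choose. The next lemma, the key step, shows that flattening costs a factor independent of the size of the error.

**Lemma 3** (Envelope inequality). *Let $\psi\ge0$ be $L$-Lipschitz.*

*(a) Under Assumption 3, for $0<\eta\le L$ and $p\in\{1,2\}$,*
$$\mu\big((\psi^\eta)^p\big)\le(L/\eta)^d\,\mu(\psi^p).$$

*(b) For every doubling probability measure $m$ and every $\eta>0$,*
$$m(\psi^\eta)\le D_m(L/\eta+2)\,m(\psi).$$

Lemmas 1 and 3 are proved in Appendix A.

### 4.3 Proof of the upper bounds in Theorems 1 and 2

Lemmas 1 and 2 give $G_\gamma\le\Lambda\nu_\gamma(\psi^\eta)+\eta\Lambda G_\gamma$. For $\eta\Lambda<1$, this rearranges to
$$G_\gamma\le\frac{\Lambda}{1-\eta\Lambda}\,\nu_\gamma(\psi^\eta).\tag{3}$$
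Take $\nu_\gamma=\mu$ and put $u=L\Lambda$, $v=\eta\Lambda$. Lemma 3(a) gives
$$G\le\frac{\Lambda u^d}{v^d(1-v)}\,\bar\epsilon_\mu\qquad(0<v\le u,\ v<1).$$
The choice $v=\min\{u,d/(d+1)\}$ proves the first bound in (1). For the second, use $\mu(\psi^\eta)\le(L/\eta)^{d/2}\mu(\psi^2)^{1/2}$ and repeat with $d/2$ in place of $d$.

For Theorem 2, let $\Delta_t=W_1(\mu_t,\hat\mu_t)$. The triangle inequality and Lemmas 2 and 3(a), with $\eta=sL$, give
$$\Delta_{t+1}\le\rho\Delta_t+\hat\mu_t(\psi_t)\le\rho\Delta_t+sL\Delta_t+s^{-d}\epsilon\qquad(0<s\le1).$$
Since $\varphi_d(y)=\inf_{0<s\le1}(sy+s^{-d})$, induction gives $\Delta_t\le a_t\epsilon$. If $\rho\le1$, each fixed $s$ gives $a_t\le s^{-d}te^{sLt}$, and we take $s=d/(d+Lt)$. ∎

Sharpness is proved in Section 5.

*Remark 1 (Other initial states).* For any $\nu_0$ we have $\nu_\gamma(r)-\mu(r)=(1-\gamma)(\nu_0-\mu)(V)$. So in (3),
$$\nu_\gamma(\psi^\eta)\le\mu(\psi^\eta)+\eta\Lambda\,\frac{1-\gamma}{\gamma}\,W_1(\nu_0,\mu).$$
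The added transient vanishes as $\gamma\to1$.

### 4.4 When on-policy error suffices

We first drop Assumption 3 and allow the error to be measured under any data distribution $m$. Let $K_m(L,\Lambda)$ be the least $K$ such that
$$G\le K\,\Big\|\frac{d\mu}{dm}\Big\|_\infty\,m(\psi)$$
for all systems and models that satisfy Assumptions 1 and 2 and have $d\mu/dm$ bounded. The density ratio concerns the true system only, and equals one for on-policy data.

**Theorem 3** (Which data distributions suffice). *For every probability measure $m$, every $L>0$ and every $\Lambda\ge1$,*
$$\Lambda\,D_m(L\Lambda)\le K_m(L,\Lambda)\le2\Lambda\,D_m(2L\Lambda+2).$$
*In particular, $K_m(L,\Lambda)$ is finite for all $L$ if and only if $m$ is doubling.*

The upper bound is vacuous unless $m$ is doubling. In that case it follows from (3) with $\eta=1/(2\Lambda)$ and Lemma 3(b). The lower bound is Example 3 below.

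Next we drop Assumption 2. For fixed $P$ and $\mu$, let $\mathcal G_L(\epsilon)$ be the supremum of $G$ over models that satisfy Assumption 1 with $\bar\epsilon_\mu\le\epsilon$.

**Theorem 4** (Which dynamics suffice).

*(a) $\mathcal G_L(\epsilon)\to0$ as $\epsilon\to0$ for every $L$ if and only if $\mu$ has full support and is the only invariant probability measure of $P$.*

*(b) Suppose $\mu$ is doubling, and fix any $L>0$. Then $\mathcal G_L(\epsilon)=O(\epsilon)$ if and only if Assumption 2 holds.*

For deterministic loops there is a universal limit on the rate.

**Theorem 5** (Deterministic closed loops). *Fix $L>0$.*

*(a) Let the true system be any Lipschitz map $F$. Suppose that, for some $d>0$, $cR^d\le\mu(B(z,R))\le CR^d$ for all $z\in\mathcal X$ and $R\le\operatorname{diam}\mathcal X$. Then $\mathcal G_L(\epsilon)=O(\epsilon^\beta)$ fails for every*
$$\beta>\frac1{d^2+d+1}.$$

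*(b) Let $F$ be translation by $\alpha$ on $\mathbb T^d$, where $\operatorname{dist}(k\cdot\alpha,\mathbb Z)\ge c|k|^{-\tau}$ for all nonzero $k\in\mathbb Z^d$. Then*
$$\mathcal G_L(\epsilon)=O\big(\epsilon^{1/(\tau d+\tau+1)}\big).$$

Badly approximable vectors have $\tau=d$, so they attain the limit in (a). On an invariant circle the optimal exponent is $1/3$. The linear limit-cycle bound sketched in [OPM, Proposition 3] cannot hold for deterministic phase dynamics; Appendix C also gives a direct counterexample.

Finally, densities with tails or zeros need not be doubling. For them the horizon returns, but only linearly.

**Theorem 6** (Finite Fisher information). *Let the state space be Euclidean $\mathbb R^d$. Let the kernels $P_t$ be $\rho$-Lipschitz for $W_2$ with $\rho<1$, and let $W_2(P_t(x),\hat P_t(x))\le\psi_t(x)$, where $\psi_t$ is $L$-Lipschitz and $L\ge1$. Suppose $\hat\mu_0=\mu_0$ and each true law $\mu_t$ has a density $p_t$ with*
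$$4\int|\nabla\sqrt{p_t}|^2\le I,\qquad\mu_t(\psi_t^2)\le\epsilon^2.$$
*Then, for every 1-Lipschitz reward with values in $[0,r_{\max}]$,*
$$|\mu_t(r)-\hat\mu_t(r)|\le\frac{CA}{1-\rho}\big(1+A\,r_{\max}\sqrt I\,t\big)\,\epsilon,\qquad A=\Big(1+\frac{4L}{1-\rho}\Big)^d,$$
*where $C$ is an absolute constant.*

This covers, for example, a stationary contracting linear loop with Gaussian noise in a controllable set of inputs. There the true and learned one-step kernels can be mutually singular, so likelihood arguments give nothing.

### 4.5 Consequences

**Corollary 1** (Low-dimensional attractors). *Let $S=\operatorname{supp}\mu$. Suppose Assumptions 1 and 2 hold on $S$, and $\mu$ is doubling on $S$. If each model step is followed by projection to a nearest point of $S$, then*
$$G\le4\Lambda\,D_\mu(4L\Lambda+2)\,\bar\epsilon_\mu ,$$
*with the profile computed in $S$.*

The ambient dimension and the model's behavior off $S$ play no role.

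**Corollary 2** (Local models). *Let $\mathcal X=\prod_{i=1}^n\mathcal X_i$ have distance $\frac1n\sum_i|x_i-y_i|$, and let Assumption 2 hold. Suppose the error function is $\psi=\frac1n\sum_i\psi_i$, where $\psi_i\ge0$ depends only on a set $N_i$ of coordinates and is $L$-Lipschitz for the sum of their distances. Suppose each coordinate lies in at most $k$ of the $N_i$, and each marginal of $\mu$ on $N_i$ has dilation profile at most $D<\infty$. Then, independently of $n$,*
$$G\le2\Lambda\,D(2kL\Lambda+2)\,\bar\epsilon_\mu .$$

The last corollary addresses policy optimization, which [OPM] leaves open. It uses pessimism, as in Yu et al. (2020) and Uehara & Sun (2022), but needs neither pointwise error estimates nor a search over models.

**Corollary 3** (Policy optimization). *Let $\mathcal X$ be a state–action space, and fix $\gamma$ and a 1-Lipschitz reward. Suppose every policy in a class satisfies Assumptions 1 and 2 with the same $\psi$ and $\Lambda$, and that $m(\psi)\le\epsilon$ for a doubling $m$. Initial laws are arbitrary. Define*
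$$\operatorname{pen}(\pi)=\Lambda\sup\{\hat\nu^\pi_\gamma(f): f\ge0,\ \mathrm{Lip}(f)\le L,\ m(f)\le\epsilon\}.$$
*If $\hat\pi$ maximizes $\hat\nu^\pi_\gamma(r)-\operatorname{pen}(\pi)$, then every $\pi$ in the class with $\nu^\pi_\gamma\le C_\pi m$ satisfies*
$$\nu_\gamma^\pi(r)-\nu_\gamma^{\hat\pi}(r)\le4\Lambda\,C_\pi\,D_m(2L\Lambda+2)\,\epsilon .$$

## 5 Extremal examples

For the first two examples, let $\mu$ be uniform on $[-1,1]^d$ with the supremum norm. Split the cube into $n^d$ cubes of half-side $R=1/n$. Let $Z_n$ be their centers, and let $u_n$ be uniform on $Z_n$.

Under $\mu$, the variable $\operatorname{dist}(x,Z_n)/R$ has distribution function $s^d$. Sending each point to its nearest center is an optimal transport, so
$$w_n:=W_1(\mu,u_n)=\mu(\operatorname{dist}(\cdot,Z_n))=\frac{d}{d+1}R.$$

Consider the field of cones $\psi_{n,b}=(b-L\operatorname{dist}(\cdot,Z_n))_+$. Its mean $e$ equals $\frac b{d+1}(b/LR)^d$ if $b\le LR$, and $b-Lw_n$ otherwise. In both cases, substitution gives
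$$b=e\,\varphi_d(Lw_n/e).\tag{4}$$

**Example 1: equality in Theorem 1.** Let $\rho=1-1/\Lambda$ and $P(x)=\rho\delta_x+(1-\rho)\mu$. Put $b=(1-\rho)w_n$ and $\theta=\psi_{n,b}/b$, and define
$$\hat P(x)=\rho\delta_x+(1-\rho)\big[\theta(x)u_n+(1-\theta(x))\mu\big].$$
This model is $(\rho+L)$-Lipschitz, and its error is exactly $\psi_{n,b}$.

The set $Z_n$ is absorbing. From any state it is reached within two steps with probability at least $(1-\rho)^2\mu(\theta)>0$. Taking the reward $\operatorname{dist}(\cdot,Z_n)$ and letting $\gamma\to1$ gives $G\ge w_n$.

By (4), $a=w_n/\bar\epsilon_\mu$ solves $a=\Lambda\varphi_d(La)$. The only positive solution is $\Lambda\kappa_d(L\Lambda)$. So the first bound in (1) is an equality, and $\bar\epsilon_\mu\to0$ as $n\to\infty$.

For $L\Lambda\ge1$ we also have $\mu(\psi^2)\le b^2(L\Lambda)^{-d}$. Hence the exponent $d/2$ in the second bound is sharp as well.

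**Example 2: sharpness in Theorem 2.** Let $P_t(x)=\mu$ and fix a horizon $H$. As $\delta\to0$, choose $n_1,\dots,n_H$ with $w_{n_t}/\delta\to a_t$.

Let $\hat P_0(x)=u_{n_1}$. Its error is $e_0=w_{n_1}\sim\delta$. For $1\le t<H$, put $b=w_{n_{t+1}}$ and
$$\hat P_t(x)=\mu+\frac{\psi_{n_t,b}(x)}b\,(u_{n_{t+1}}-\mu).$$
Then $\hat\mu_t=u_{n_t}$, so the rollout hops to a coarser lattice at each step.

By (4), the on-policy error $e_t$ solves $w_{n_{t+1}}=e_t\varphi_d(Lw_{n_t}/e_t)$. The right side is continuous, homogeneous of degree one in $(e_t,w_{n_t})$, and strictly increasing in $e_t$. Since $a_{t+1}=\varphi_d(La_t)$, it follows that $e_t/\delta\to1$. Therefore $W_1(\mu,\hat\mu_H)/\max_te_t\to a_H$.

**Example 3: the lower bound in Theorem 3.** Fix $z$ and $R$ such that $B^*=B(z,L\Lambda R)$ has positive mass. Put $\mu=m(\cdot\mid B^*)$ and $w=\mu(|\cdot-z|)\le L\Lambda R$. Suppose first that $w>0$.

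Use the kernels of Example 1 with $\delta_z$ in place of $u_n$, and with
$$\theta(x)=\max\{\zeta,\,1-|x-z|/R\},\qquad0<\zeta<1.$$
The error $\psi=w\theta/\Lambda$ is $L$-Lipschitz, and $m(\psi)\le\frac w\Lambda\big(m(B(z,R))+\zeta\big)$. The model is absorbed at $z$, so $G\ge w$. Since $\|d\mu/dm\|_\infty=1/m(B^*)$, letting $\zeta\to0$ gives
$$K_m(L,\Lambda)\ge\Lambda\,\frac{m(B^*)}{m(B(z,R))}.$$

Balls with $w=0$ have ratio at most one. They can be ignored, because a sufficiently large ball about any $z$ with $m\ne\delta_z$ has ratio one and $w>0$. ∎

## 6 Limitations and extensions

The constants are exponential in the dimension. Example 1 shows that this is unavoidable once $L>1-\rho$, so high-dimensional applications need structure of the kind used in Corollaries 1 and 2.

Theorem 3 shows that doubling is necessary for a guarantee over all covered systems. We do not claim that it is necessary for each individual system. The finite-horizon recursion is proved exact only at $\rho=0$, although its limit is exact for every $\rho<1$. The models in Theorem 5(a) are stochastic, and the constants in Theorem 6 are not optimized. All results are worst-case statements about the population error; we report no experiments.

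## 7 Conclusion

When the true loop is stable and its invariant measure is doubling, on-policy error controls the return gap of every Lipschitz model, linearly and uniformly in the horizon. The model's Lipschitz constant enters with the dimension as its exponent, where the classical estimate has the horizon. Stability of the true values and doubling of the data are both necessary, in the senses of Theorems 3 and 4.

## A Full proofs of the lemmas and corollaries

### A.1 Proof of Lemma 1

We have $r=V-\gamma PV$ and $\hat\nu_\gamma=(1-\gamma)\nu_0+\gamma\hat\nu_\gamma\hat P$. Since $\nu_\gamma(r)=(1-\gamma)\nu_0(V)$,
$$\hat\nu_\gamma(r)-\nu_\gamma(r)=\gamma\,\hat\nu_\gamma(\hat PV-PV).\tag{5}$$
For 1-Lipschitz $r$, duality gives $\gamma|\hat PV-PV|\le\Lambda\psi$. Take the supremum over $r$. ∎

### A.2 Proof of Lemma 3

Fix points $y_1,\dots,y_k$. For $\xi>0$, put
$$f_\xi(x)=\max_i\big(\psi(y_i)-\xi|x-y_i|\big)_+ .$$
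Then $f_L\le\psi$. As the points exhaust a countable dense set, $f_\eta$ increases to $\psi^\eta$. It therefore suffices to bound the integral of $f_\eta$.

*(a)* Let $\Phi(\xi)=\mu(f_\xi)$, a convex function. Fix $\xi$, and let $U_i$ be the set where $f_\xi>0$ and $i$ is the least maximizing index.

Moving a point of $U_i$ a distance $h$ straight toward $y_i$ raises $\psi(y_i)-\xi|x-y_i|$ by exactly $\xi h$. It raises every competing expression by at most $\xi h$. So $U_i$ is star-shaped about $y_i$.

Also $U_i\subseteq B(y_i,R_i)$, where $R_i=\psi(y_i)/\xi$. Assumption 3 then gives
$$\mu\big(U_i\cap B(y_i,sR_i)\big)\ge s^d\mu(U_i)\qquad(0<s<1).$$
Integrating the tail,
$$M_i:=\int_{U_i}|x-y_i|\,d\mu\le\frac d{d+1}R_i\,\mu(U_i).$$
Hence
$$\int_{U_i}f_\xi\,d\mu=\xi\big(R_i\mu(U_i)-M_i\big)\ge\frac{\xi M_i}d .$$

Keeping the same index on each $U_i$ shows that $\Phi(\xi')\ge\Phi(\xi)-(\xi'-\xi)\sum_iM_i$ for all $\xi'>0$. Wherever $\Phi$ is differentiable, therefore,
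$$\Phi'(\xi)=-\sum_iM_i\ge-\frac d\xi\,\Phi(\xi).$$
Since $\Phi$ is locally Lipschitz, $\xi^d\Phi(\xi)$ is nondecreasing. Thus $\eta^d\Phi(\eta)\le L^d\Phi(L)\le L^d\mu(\psi)$, which is the case $p=1$.

For $p=2$, apply this to $(\psi-c)_+$, whose envelope is $(\psi^\eta-c)_+$. Then integrate over $c$, using $z^2=2\int_0^\infty(z-c)_+\,dc$ for $z\ge0$.

*(b)* Fix $c>0$. Put $\lambda=L/\eta$ and $R_i=(\psi(y_i)-c)_+/L$. Then
$$\{f_\eta>c\}=\bigcup_iB(y_i,\lambda R_i),\qquad B(y_i,R_i)\subseteq\{\psi>c\}.$$
Select disjoint balls among the nonempty $B(y_i,R_i)$ greedily, in order of decreasing radius. Each nonempty ball meets a selected ball $B(y_j,R_j)$ with $R_j\ge R_i$, and then $B(y_i,\lambda R_i)\subseteq B(y_j,(\lambda+2)R_j)$.

Summing over the selected balls gives $m(f_\eta>c)\le D_m(\lambda+2)\,m(\psi>c)$. Integrate over $c$. ∎

### A.3 Proofs of Corollaries 1–3

*Corollary 1.* The function $P\operatorname{dist}(\cdot,S)$ is continuous, nonnegative and has $\mu$-mean zero, so $P$ preserves $S$. A nearest-point projection $\Pi$ satisfies $|\Pi y-x|\le2|y-x|$ for $x\in S$. The projected model therefore has error function $2\psi$ on $S$. Apply (3) and Lemma 3(b) on $S$ with $\eta=1/(2\Lambda)$.

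*Corollary 2.* Let $\eta=1/(2k\Lambda)$ and $\Psi=\frac1n\sum_i\psi_i^\eta$, each envelope being taken in the coordinates $N_i$. Then $\Psi\ge\psi$ and $\Psi$ is $1/(2\Lambda)$-Lipschitz. Lemma 1 gives $G_\gamma\le\Lambda\mu(\Psi)+G_\gamma/2$. Apply Lemma 3(b) to each marginal.

*Corollary 3.* Lemma 1 gives $G_\gamma^\pi\le\operatorname{pen}(\pi)$ for every policy. So
$$\nu_\gamma^{\hat\pi}(r)\ge\hat\nu_\gamma^{\hat\pi}(r)-\operatorname{pen}(\hat\pi)\ge\hat\nu_\gamma^\pi(r)-\operatorname{pen}(\pi)\ge\nu_\gamma^\pi(r)-2\operatorname{pen}(\pi).$$
Apply Lemmas 2 and 3(b), with $\eta=1/(2\Lambda)$, to each $f$ in the definition of the penalty. This gives
$$\operatorname{pen}(\pi)\le\Lambda C_\pi D_m(2L\Lambda+2)\,\epsilon+\tfrac12G^\pi_\gamma.$$
Using $G^\pi_\gamma\le\operatorname{pen}(\pi)$ once more proves the claim. ∎

## B Necessary and sufficient conditions: proof of Theorem 4

*(a), sufficiency.* Full support and compactness give $\inf_z\mu(B(z,R))>0$ for each $R>0$. For fixed $L$, therefore, $\mu(\psi)\to0$ forces $\sup\psi\to0$.

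Take any sequence of such models and any discount factors. Pass to a subsequence along which $\gamma\to\gamma_*$ and $\hat\nu_\gamma\to\nu$. The identity $\hat\nu_\gamma=(1-\gamma)\mu+\gamma\hat\nu_\gamma\hat P$ becomes
$$\nu=(1-\gamma_*)\mu+\gamma_*\nu P.$$
If $\gamma_*<1$, iteration gives $\nu=\mu$. If $\gamma_*=1$, uniqueness of the invariant measure gives $\nu=\mu$. Hence the gaps tend to zero.

*(a), necessity.* Suppose $\nu\ne\mu$ is invariant. The model $(1-\zeta)P+\zeta\nu$ has error at most $\zeta\operatorname{diam}\mathcal X$, and its state law tends to $\nu$. So $G\ge W_1(\mu,\nu)$ for every $\zeta\in(0,1)$.

Suppose instead that $\mu(B(z,R))=0$. Take $\theta$ as in Example 3, and let $\hat P=(1-\theta)P+\theta\delta_z$. The error function $\theta\operatorname{diam}\mathcal X$ has mean $\zeta\operatorname{diam}\mathcal X$ and a Lipschitz bound independent of $\zeta$. The model is absorbed at $z$, so $G\ge R$.

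*(b)* Sufficiency follows from (3) and Lemma 3(b). For necessity, suppose $\mathcal G_L(\epsilon)\le K\epsilon$ for all small $\epsilon$. Fix $\gamma$, a 1-Lipschitz reward, and points $y\ne z$. The value function $V$ is continuous.

Let $\chi:\mathcal X\to[0,1]$ be a Lipschitz bump at $y$. Full support gives $\mu(\chi)>0$. Define a model that takes a true step to $x'$ and then jumps to $z$ with probability $s\chi(x')$.

It has error function $sP(\chi\,|\cdot-z|)$. This is $L$-Lipschitz for small $s$, and has mean $s\mu(\chi\,|\cdot-z|)$. By (5),
$$\gamma\,\big|\hat\nu_\gamma P\big(\chi\,(V(z)-V)\big)\big|\le K\,\mu(\chi\,|\cdot-z|).$$
As $s\to0$, $\hat\nu_\gamma P\to\mu$ in total variation. Divide by $\mu(\chi)$ and shrink the bump to $y$. This gives $\gamma|V(z)-V(y)|\le K|y-z|$, which is Assumption 2 with $\Lambda=K$. ∎

## C Deterministic loops and limit cycles: proof of Theorem 5

Constants $c,C$ depend only on the system and on $L$, and may change from line to line.

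### C.1 The universal lower bound

The model will trap the rollout in a finite orbit segment. It spreads the cost of closing the segment over many rare jumps.

*Step 1 (many returns on one time scale).* For small $h$, partition $\mathcal X$ into $N\le Ch^{-d}$ Borel cells of diameter at most $h$. Let $\mathsf R(x)$ be the first return time of $x$ to its own cell.

Kac's inequality says that the integral of $\mathsf R$ over each cell is at most one. So $\mu(\mathsf R)\le N$ and $\mu(\mathsf R\le2N)\ge1/2$. The numbers $(T/N)^{1/d}$ have bounded sum over powers of two $T\le2N$. Hence some such $T$ satisfies
$$\mu(T\le\mathsf R<2T)\ge c\,(T/N)^{1/d}\ge c\,hT^{1/d},\qquad h\le CT^{-1/d}.$$

By invariance, some orbit $x_t=F^t(x_0)$ has
$$n\ge c\,hT^{1+1/d}\tag{6}$$
times $s\in[0,T)$ with $T\le\mathsf R(x_s)<2T$. Call the corresponding times $s+\mathsf R(x_s)-1$ *marked*. They lie in $[T-1,3T-3]$. They are distinct, because $s$ is the last visit to the cell of $x_s$ before time $s+\mathsf R(x_s)$.

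Let $M$ be the set of states at marked times. Put $S_0=\{x_t:t<T\}$ and $S=\{x_t:t<3T\}$. Then $F$ maps each point of $M$ to within $h$ of $S_0$.

*Step 2 (the model).* Define a kernel $Q(x)$ as follows. Draw $Z$ with $\mu$-density proportional to $(h-|x-\cdot|)_+$, and output the first point of $S_0$ nearest to $F(Z)$. If $x$ is within $h$ of $M$, then $Q(x)$ is supported within $Ch$ of $F(x)$.

Set
$$\zeta=hT^{-d-1},\qquad\ell=\log(4/\zeta),\qquad q=\min\{1,\ell/n\},\qquad\theta=\Big(1-\frac{\operatorname{dist}(\cdot,M)}{qh}\Big)_+ .$$
From $x$, the model resets to $x_0$ with probability $\ze ta$. Otherwise it jumps according to $Q(x)$ with probability $q\theta(x)$, and moves to $F(x)$ in the remaining case. It has the $L$-Lipschitz error function
$$\psi=\zeta\operatorname{diam}\mathcal X+\big(Cqh-L\operatorname{dist}(\cdot,M)\big)_+ .$$
By (6),
$$\mu(\psi)\le C\zeta+Cn(qh)^{d+1}\le C\zeta+C\ell^{d+1}h^{d+1}n^{-d}\le C\zeta\ell^{d+1}.\tag{7}$$

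The model is itself Lipschitz, uniformly in $h$. Regularity of $\mu$ gives $\|Q(x)-Q(y)\|_{\rm TV}\le C|x-y|/h$, so $Q$ is $C$-Lipschitz for $W_1$ on $\{\theta>0\}$. The weight $q\theta$ is $(1/h)$-Lipschitz, and it multiplies a displacement of at most $Ch$.

*Step 3 (confinement).* Each reset or jump lands in $S_0$ and begins a *pass* along the orbit. To leave $S$, a pass must go through all $n$ marked times without jumping. This has probability at most $(1-q)^n\le\zeta/4$.

Condition on the reset times. If the last reset was $j$ steps ago, at most $j+1$ passes have begun since then. So the state is outside $S$ with probability at most $(j+1)\zeta/4$. In the long run $j+1$ is geometric with mean $1/\zeta$. The limiting probability of being outside $S$ is therefore at most $1/4$.

*Step 4 (the gap).* Choose $b=cT^{-1/d}$ with $c$ so small that the $b$-neighborhood of $S$ has $\mu$-mass at most $1/4$. The reward $r=\min\{b,\operatorname{dist}(\cdot,S)\}$ has $\mu(r)\ge3b/4$. Its long-run mean in the model is at most $b/4$.

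Since $\zeta\le CT^{-d-1-1/d}$, we obtain
$$G\ge b/2\ge c\,\zeta^{1/(d^2+d+1)}.$$
As $h\to0$ we have $\zeta\to0$. Comparison with (7) proves (a). ∎

### C.2 The matching upper bound

Let $r$ be 1-Lipschitz. Convolution with a product of Jackson kernels gives a trigonometric polynomial $r_N$ with frequencies $|k|_\infty\le N$, with $\|r-r_N\|_\infty\le C/N$ and $\mathrm{Lip}(r_N)\le1$. Write $c_k$ for its Fourier coefficients and $\omega_k=\operatorname{dist}(k\cdot\alpha,\mathbb Z)$.

Its value function $V_N$ has coefficients $c_k/(1-\gamma e^{2\pi ik\cdot\alpha})$, and
$$|1-\gamma e^{2\pi ik\cdot\alpha}|\ge\tfrac12|1-e^{2\pi ik\cdot\alpha}|\ge2\omega_k .$$
The points $k\cdot\alpha$ with $|k|_\infty\le N$, including zero, are $cN^{-\tau}$-separated modulo one. So $\sum_{0<|k|_\infty\le N}\omega_k^{-2}\le CN^{2\tau}$. By Cauchy–Schwarz and Parseval, uniformly in $\gamma$,
$$\mathrm{Lip}(V_N)\le C\sum_{0<|k|_\infty\le N}\frac{|k||c_k|}{\omega_k}\le CN^\tau .$$

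Now (5) and Lemmas 2 and 3(b) give, for $\eta\le L$,
$$G_\gamma\le C/N+CN^\tau\big(\eta G_\gamma+\eta^{-d}\epsilon\big).$$
Take $\eta=cN^{-\tau}$, with $c$ small enough to absorb the $G_\gamma$ on the right. Then $G\le C/N+CN^{\tau(d+1)}\epsilon$. Choosing $N=\lceil\epsilon^{-1/(\tau d+\tau+1)}\rceil$ proves (b). ∎

### C.3 A deterministic limit cycle

In polar coordinates on an annulus about the unit circle, let
$$F(\varrho,\vartheta)=\big((1+\varrho)/2,\ \vartheta+2\pi\alpha\big)$$
with $\alpha$ irrational. Obtain $\hat F$ by replacing $\alpha$ with a continued-fraction convergent $p/q$. Then $\|F-\hat F\|_{C^1}=O(q^{-2})$, so every error term in [OPM, Proposition 3] is $O(q^{-2})$.

Start on the unit circle, and take as reward the distance to the model's $q$-point orbit. The model earns zero, while the true orbit equidistributes. As $\gamma\to1$, the normalized gap is at least $c/q$.

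## D Densities with tails or zeros: proof of Theorem 6

Put $\eta=(1-\rho)/2\le L$, so that $A=(1+2L/\eta)^d$. Let $\mathcal M$ be the centered Hardy–Littlewood maximal operator. Its norm on $L^2(\mathbb R^d)$ is at most an absolute constant $C_0$ (Stein & Strömberg, 1983).

*Step 1 (a pointwise inequality).* Suppress the time index and let $g=\sqrt p$. On $\{g>0\}$, define
$$u=\frac{\mathcal M(\psi g)}g,\qquad v=\frac{\mathcal M|\nabla g|}g.$$
Then $\|u\|_{L^2(\mu)}\le C_0\epsilon$ and $\|v\|_{L^2(\mu)}\le C_0\sqrt I/2$.

For almost every $x$ and all $R$, the average of $|g-g(x)|$ over $B(x,R)$ is at most $R\,\mathcal M|\nabla g|(x)$. For smooth $g$ this follows by integrating along rays, and for $g\in H^1$ by approximation.

Fix such an $x$ with $g(x)>0$. Take any $y$ and any $a>0$ with $\eta|x-y|\le a\le\psi(y)$. On $B'=B(y,a/2L)$ we have $\psi\ge a/2$, and hence
$$a\,g(x)\le2\psi g+a\,|g-g(x)|.$$
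The ball $B'$ lies in $B(x,R)$, where $R=a/\eta+a/2L\le2a/\eta$, and the ratio of their volumes is $A$. Averaging over $B'$ and dividing by $g(x)$ gives
$$a\le2A\,u(x)+\frac{2A}\eta\,a^2v(x).\tag{8}$$

Let $b=\max\{\eta|x-y|,\,4Au(x)\}$. Then
$$4Ab\,v(x)<\eta\quad\Longrightarrow\quad\psi(y)\le b.\tag{9}$$
Otherwise we could take $a$ slightly larger than $b$, and each term on the right of (8) would be less than $a/2$.

*Step 2 (a stopped coupling).* Start from $x_0=\hat x_0$, and couple each pair of transitions optimally for $W_2$. With $e_t=|x_t-\hat x_t|$,
$$\mathbb E\big[e_{t+1}^2\mid\text{the past up to }t\big]^{1/2}\le\rho e_t+\psi_t(\hat x_t).$$
Let $b_t=\max\{\eta e_t,4Au_t(x_t)\}$, and let $\sigma$ be the first $t$ with $4Ab_tv_t(x_t)\ge\eta$. By (9), $\psi_t(\hat x_t)\le b_t$ almost surely when $t<\sigma$.

Put $E_t=\|e_t\mathbf 1_{\sigma\ge t}\|_{L^2}$. Since $x_t$ has law $\mu_t$,
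$$E_{t+1}\le(\rho+\eta)E_t+4AC_0\epsilon .$$
As $1-\rho-\eta=\eta$, this gives $E_t\le4AC_0\epsilon/\eta$ and $\|b_t\mathbf 1_{\sigma\ge t}\|_{L^2}\le8AC_0\epsilon$.

*Step 3 (the stopping probability).* By Markov's inequality and Cauchy–Schwarz,
$$\Pr(\sigma=t)\le\frac{4A}\eta\,\mathbb E\big[b_t\mathbf 1_{\sigma\ge t}\,v_t(x_t)\big]\le\frac{16C_0^2A^2\sqrt I}{\eta}\,\epsilon .$$
Finally,
$$|\mu_t(r)-\hat\mu_t(r)|\le E_t+r_{\max}\Pr(\sigma<t)\le\frac{4C_0A}{\eta}\big(1+4C_0A\,r_{\max}\sqrt I\,t\big)\,\epsilon,$$
which is the stated bound. ∎
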